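# On What Invariance Penalties Learn: An Exact Solution of IRMv2 over Unrestricted Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Khezeli et al. (2021) linked the failures of Invariant Risk Minimization (IRM) to ill-conditioned Gram matrices and proposed a Gram-normalized penalty, IRMv2. We solve their population problem over all square-integrable representations, for finitely many environments with atomless inputs. The problem reduces to a convex program with one variable per environment. At any fixed width, its non-degenerate local minima become globally optimal as the feature space becomes dense.

We then identify an obstruction that does not involve conditioning. Suppose that each environment has input events, however rare, that are arbitrarily more likely in it than in the others. This condition is generic. Under it, every near-minimizer of IRMv2 with binary labels is nearly Bayes optimal for a mixture of the training environments, whatever the penalty coefficient. The same holds for a broad class of squared-loss penalties and for multiclass IRMv1 with cross-entropy.

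Finally, for nearby balanced Gaussian environments with equal variances and non-degenerate means in convex position, we locate a sharp threshold for the coefficient. Above it, IRMv2 has no minimizer, and every minimizing sequence has diverging squared risk in test environments arbitrarily close to a training environment.

## 1 Introduction

Empirical Risk Minimization (ERM) uses any correlation that lowers the training loss, including correlations that later disappear or reverse. Reweighting the training environments does not help when they all reward the same spurious feature. Minimizing the worst training risk has the same limitation, since it amounts to a reweighting (Arjovsky et al., 2019; Słowik and Bottou, 2022).

Invariant Risk Minimization (Arjovsky et al., 2019) was designed to reach beyond such mixtures. It asks for a representation on which one classifier is optimal in every environment. In practice the classifier is linear and the constraint is replaced by a penalty, most often that of IRMv1. Careful comparisons have found little gain over ERM (Gulrajani and Lopez-Paz, 2020), and counterexamples are known (Kamath et al., 2021; Rosenfeld et al., 2021). Khezeli et al. (2021) observed that the Gram matrix of the representation is ill-conditioned in the example of Rosenfeld et al. They proposed two methods, IRMv2 and IRMv1A, that account for its spectrum.

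This raises two questions. What does a penalized objective select when the representation is unrestricted? Can a better normalization of the penalty make it extrapolate?

### 1.1 Contributions

We work with population risks, linear classifiers, and atomless input distributions. Except where stated, predictors are not required to be bounded.

First, we solve IRMv2 for every positive, finite penalty coefficient (Theorem 1). The solution also describes local search: at any fixed width, non-degenerate local minima over increasingly dense feature spaces approach the global infimum (Theorem 2).

Second, we introduce a generic condition on the input distributions, which we call *private tails*. Under it, for binary labels and each $\lambda$, there is a mixture $Q_\lambda$ of the training environments such that every representation satisfies
$$
\text{excess classification error under } Q_\lambda\ \le\ \sqrt{\text{suboptimality in the IRMv2 objective}} .
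$$
Thus IRMv2 is a surrogate loss for reweighted ERM. The same bound, with a mixture that may depend on the predictor, holds for squared-loss IRMv1, IRMv1A, and the exact constraint. For mutually absolutely continuous inputs, the condition is also necessary for this conclusion to hold over all label distributions (Theorem 3). We prove an analogous bound for multiclass cross-entropy (Theorem 4).

Third, we describe how the penalty is evaded. A minimizing sequence may place a fixed amount of squared amplitude on events of vanishing probability, and we compute that amount (Theorem 5). In the Gaussian model studied by Khezeli et al., with balanced classes, equal variances, and nearby non-degenerate means in convex position, this is forced above an explicit threshold for $\lambda$ (Theorem 6).

### 1.2 Organization

Section 2 reviews the penalties and earlier work. Section 3 solves IRMv2, and Section 4 derives the consequences for generalization. Section 5 works through Colored MNIST, and Section 6 concludes. The proofs are in the Appendix.

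## 2 Background: Invariance Penalties

There are $n\ge2$ training environments, with laws $P_1,\dots,P_n$ of $(X,Y)$. We write $\langle u_e\rangle=\frac1n\sum_e u_e$ for an average over environments. The symbol $\mathbf E_e$ denotes expectation under $P_e$, and $\mathbf E$ denotes expectation under the pooled law $P=\langle P_e\rangle$.

**Throughout, the law of $X$ under $P$ is atomless.** Except in Theorem 4, the label is real with $\mathbf EY^2<\infty$, and the risk is $R_e(f)=\mathbf E_e(f(X)-Y)^2$. Predictors belong to $L^2=L^2(P^X)$. We set
$$
p_e=\frac{dP_e^X}{dP^X}\in[0,n],\qquad m_e=\mathbf E_e[Y\mid X],\qquad a_e(f)=\mathbf E_ef^2,\qquad c_e(f)=\mathbf E_e[fY].
$$

### 2.1 IRMv1, IRMv1A and IRMv2

Let $\varphi\in(L^2)^d$ be a representation, with Gram matrices $\mathcal I_e(\varphi)=\mathbf E_e[\varphi\varphi^\top]$. The IRMv2 objective is
$$
J_\lambda(\varphi,w)=\big\langle R_e(w^\top\varphi)+\lambda\rho_e(\varphi,w)\big\rangle,\qquad
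\rho_e(\varphi,w)=R_e(w^\top\varphi)-\min_{u\in\mathbb R^d}R_e(u^\top\varphi).
$$
Suppose that the Gram matrices are invertible, and let $w_e^\star(\varphi)$ be the least-squares classifier of environment $e$. Khezeli et al. show that $\rho_e=\|\mathcal I_e^{1/2}(w-w_e^\star)\|^2$. They also show that the optimal $w$ is the pooled least-squares classifier $w^\star(\varphi)$. Their algorithm applies gradient descent to $\varphi\mapsto J_\lambda(\varphi,w^\star(\varphi))$.

For a scalar representation $f$ with $w=1$, all of the penalties they consider have the form
$$
\omega\big(a_e(f)\big)\,\big(a_e(f)-c_e(f)\big)^2, \tag{1}
$$
which we read as zero when $a_e(f)=0$. Up to a constant factor, the weights are as follows.

| Penalty | IRMv1 | IRMv1A | IRMv2 | Squared distance to $w_e^\star$ |
|---|---|---|---|---|
| $\omega(a)$ | $1$ | $1/(\lambda_0+a)$ | $1/a$ | $1/a^2$ |

Here the adaptive coefficient of IRMv1A is treated as part of its objective. The exact IRM constraint is $a_e(f)=c_e(f)$ for every $e$.

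### 2.2 What Is Known about Their Minimizers

Kamath et al. (2021) analyze problems with two binary features, and show that IRM with linear classifiers can select a non-invariant predictor. Rosenfeld et al. (2021) construct, in a Gaussian model, a predictor that differs from the invariant one on a rare event. It has almost the same objective value, but fails in distant test environments. Their use of rare events is the closest precursor of our work. Their construction does not determine the infimum of the objective or the predictors that approach it.

Lin et al. (2022) show that IRM can degenerate to ERM by overfitting a finite sample. Our results concern infinite data and allow irreducible label noise. Wang et al. (2026) study low-order expansions of invariance objectives. Toyota and Fukumizu (2023) give conditions under which the bi-level formulation minimizes out-of-distribution risk.

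### 2.3 The Role of the Gram Matrix

For $f\in L^2$, define
$$
J_\lambda(f)=\Big\langle R_e(f)+\lambda\frac{(a_e(f)-c_e(f))^2}{a_e(f)}\Big\rangle,\qquad J_\lambda^\star=\inf_{f\in L^2}J_\lambda(f).
$$
The exact constraint is known to reduce to scalar representations (Arjovsky et al., 2019; Kamath et al., 2021). The penalized problem does too, and it can be posed with perfectly conditioned Gram matrices.

**Lemma 1.** *For all $\varphi$ and $w$, we have $J_\lambda(\varphi,w)\ge J_\lambda(w^\top\varphi)$. Conversely, for every $f\in L^2$ and every width $d$, there are $\varphi$ and $w$ such that*
$$
w^\top\varphi=f,\qquad J_\lambda(\varphi,w)=J_\lambda(f),\qquad \mathcal I_e(\varphi)=a_e(f)I_d\quad\text{for all } e.
$$

The infimum is therefore $J^\star_\lambda$ at every width, and a near-optimal representation yields a near-optimal predictor. Moreover, a bound on the condition number excludes no predictor that is nonzero in every environment.

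## 3 IRMv2: An Exact Solution

Fix $0<\lambda<\infty$. For $v\in\mathbb R^n$, define
$$
\nu_e=1+\lambda(1-v_e^2),\qquad \tau_e=1+\lambda(1-v_e),\qquad D_v=\langle\nu_ep_e\rangle,\qquad N_v=\langle\tau_ep_em_e\rangle .
$$
Let $\Psi(v)=\mathbf E[N_v^2/D_v]$ if $D_v\ge0$ almost surely, and let $\Psi(v)=\infty$ otherwise. We use the conventions $0/0=0$ and $t/0=\infty$ for $t>0$.

**Theorem 1.** *The function $\Psi$ is convex and attains its minimum, and*
$$
J_\lambda^\star=\mathbf EY^2-\min_{v\in\mathbb R^n}\Psi(v).
$$
*Let $v$ be a minimizer and put $f_\lambda=N_v/D_v$. Then every $f\in L^2$ satisfies*
$$
J_\lambda(f)-J_\lambda^\star=\mathbf E\big[D_v(f-f_\lambda)^2\big]+\lambda\Big\langle\frac{(c_e(f)-v_ea_e(f))^2}{a_e(f)}\Big\rangle . \tag{2}
$$

The proof uses Lyapunov's convexity theorem, a classical way to remove duality gaps (Aumann and Perles, 1965; Chamon et al., 2023). The theorem does not assert that $f_\lambda$ attains the infimum. Section 4.3 shows that it can fail to do so.

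Training is local, so we next consider local minima. A point is *second-order stationary* if the first derivative vanishes and the second derivative is nonnegative in every permitted direction.

**Theorem 2.** *Fix the width $d$. Let $V_k\subset L^2$ be linear subspaces such that $\operatorname{dist}(g,V_k)\to0$ for every $g\in L^2$. Let $\varphi_k$ be second-order stationary for $\varphi\mapsto J_\lambda(\varphi,w^\star(\varphi))$ on $V_k^d$. Assume that all $\mathcal I_e(\varphi_k)$ are invertible and that $w^\star(\varphi_k)\ne0$. Then*
$$
J_\lambda\big(\varphi_k,w^\star(\varphi_k)\big)\to J_\lambda^\star .
$$

For example, $V_k$ may be the span of a growing hidden layer, provided that these spans become dense. The dimension count in the proof resembles those used for low-rank semidefinite programs (Boumal et al., 2016). By Theorem 2, everything we prove about minimizing sequences of IRMv2 also applies to such local minima.

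## 4 Theoretical Results on Generalization

### 4.1 Problem Setup

**Definition 1.** The environments have *private tails* if, for every $e$ and every $\delta>0$, there is an input event $A$ such that $P_i(A)<\delta P_e(A)$ for all $i\ne e$.

The event $A$ may be arbitrarily rare. The environments may therefore share their support and be arbitrarily close in total variation.

Our main example is the model used by Rosenfeld et al. (2021) and Khezeli et al. (2021), with equal spurious variances. After rescaling, it is
$$
Y\in\{\pm1\},\qquad Z_c=Y\mu_c+W_c,\qquad Z_s=Y\mu_e+W_s. \tag{3}
$$
Here $W_c$ and $W_s$ are standard Gaussian vectors, independent of each other and of $Y$. The class probabilities are fixed and positive, and $\mu_c\neq0$. The input $X$ is an injective Borel function of $Z=(Z_c,Z_s)$ with values in a Euclidean space.

We say that points are in *convex position* if they are distinct and each is a vertex of their convex hull. This holds for affinely independent points, and for any number of distinct points on a sphere.

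**Lemma 2.** *Private tails hold in each of the following cases.*

1. *The environments follow (3), and the $\mu_e$ are in convex position.*
2. *Some block of coordinates of $X$ has law $\mathcal N(\theta_e,I)$ in environment $e$, and the $\theta_e$ are in convex position.*
3. *The input densities lie in a certain dense $G_\delta$ subset of the $n$-tuples of densities on a Euclidean space, under the total variation metric.*

### 4.2 Invariance Penalties as Reweighted ERM

A *mixture* is a law $Q=\sum_eq_eP_e$, where $q$ is a probability vector. Let $\operatorname{exc}_Q(f)$ be the classification error of $f$ under $Q$ minus the Bayes error under $Q$. For labels $\pm1$, the prediction is $\operatorname{sign}f$, with $\operatorname{sign}0=1$.

Consider a penalty $\Pi(a,c)\in[0,\infty]$ that depends on the moment vectors $a=(a_e(f))_e$ and $c=(c_e(f))_e$. Call it *admissible* if, at all such vectors,
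$$
\Pi(a+t,c+t)\le\Pi(a,c)\qquad\text{for every } t\in(0,\infty)^n .
$$
No convexity or continuity is required. Sums and maxima of the penalties (1) are admissible whenever $\omega$ is nonnegative and nonincreasing. This covers all four penalties in Section 2.1, with any coefficient. The exact constraint, written as a penalty with values $0$ and $\infty$, is also admissible.

**Theorem 3.** *Let $Y\in\{\pm1\}$.*

*(a) Assume private tails, and let $J=\langle R_e\rangle+\Pi$ with $\Pi$ admissible. For every $f$ with $J(f)<\infty$, there is a mixture $Q$ such that*
$$
\operatorname{exc}_Q(f)\le\sqrt{J(f)-\inf J}. \tag{4}
$$

*(b) Assume private tails, and let $J=J_\lambda$ with $0<\lambda<\infty$. The minimizer in Theorem 1 satisfies $\nu_e\ge0$ and $\tau_e\ge\frac12$ for all $e$. Inequality (4) holds for all $f$ simultaneously with $Q_\lambda\propto\sum_e\tau_eP_e$.*

*(c) Conversely, fix mutually absolutely continuous input laws that do not have private tails. There are conditional label distributions for which IRM with the exact constraint has a unique solution, and this solution is not Bayes optimal for any mixture.*

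Inequality (4) is the classical comparison inequality for least squares (Zhang, 2004; Bartlett et al., 2006), with the same constant. Under private tails, the penalty can influence the limiting classifier only through the mixture weights.

The reason is an asymmetry. When $a_e<c_e$, the predictor is underconfident in environment $e$. It can close this gap by taking large values on a rare event private to $e$. The resulting increase in risk does not depend on $\lambda$. Consequently, even an infinite penalty cannot make it worthwhile to give up accuracy in all training environments at once.

The conclusion extends to the usual implementation of IRMv1. Let $Y\in\{1,\dots,K\}$ with $K\geq 2$, and let $f$ be an integrable vector of logits. The prediction is its largest coordinate, with a fixed rule for ties. Let $R_e^{\rm ce}$ be the softmax cross-entropy risk, and put
$$
J^{\rm ce}_\lambda(f)=\Big\langle R_e^{\rm ce}(f)+\lambda\Big(\tfrac{d}{dt}R_e^{\rm ce}(tf)\big|_{t=1}\Big)^2\Big\rangle .
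$$

**Theorem 4.** *Assume private tails, and assume that the pooled Bayes cross-entropy $R_0$ is positive. For every $0<\lambda<\infty$, there is a mixture $Q_\lambda$ such that every $f$ satisfies*
$$
\operatorname{exc}_{Q_\lambda}(f)\le C\sqrt{J^{\rm ce}_\lambda(f)-\inf J^{\rm ce}_\lambda}.
$$
*The constant $C$ depends only on $K$ and $R_0$.*

### 4.3 Concentration on Rare Events

We return to IRMv2. The next result determines how much a minimizing sequence places on rare events. Write $\bar v=\sqrt{1+1/\lambda}$.

**Theorem 5.** *Assume private tails and mutually absolutely continuous input laws. Let $0<\lambda<\infty$, and suppose that $J_\lambda^\star<\mathbf EY^2$. Every sequence with $J_\lambda(f_k)\to J_\lambda^\star$ converges to $f_\lambda$ in probability, and*
$$
\mathbf E_e(f_k-f_\lambda)^2\ \longrightarrow\ s_e:=\Big(\frac{|c_e(f_\lambda)|}{\bar v}-a_e(f_\lambda)\Big)_+ .
$$
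*If $s=0$, then $f_\lambda$ is the unique minimizer. If $s\ne0$, there is no minimizer, and every minimizing sequence satisfies $\mathbf E|f_k|^r\to\infty$ for all $r>2$.*

Both cases occur in model (3). Take balanced classes and means $\mu_e=\mu+\varepsilon\delta_e$. Assume that the $\delta_e$ are in convex position and that $\langle\delta_e\rangle=0$. Assume also the non-degeneracy condition that they are not all orthogonal to $\mu$. With $r_0=\|\mu_c\|^2+\|\mu\|^2$ and $G\sim\mathcal N(r_0,r_0)$, define
$$
\chi=\frac{\mathbb E[G\tanh G\operatorname{sech}^2G]}{r_0\,\mathbb E\tanh^2G}>0,\qquad
\lambda_c=\frac1{2\varepsilon\chi\max_e\mu^\top\delta_e}.
$$

**Theorem 6.** *In this setting there are $C,\varepsilon_0>0$, depending only on $\mu_c$, $\mu$ and the $\delta_e$, such that the following hold for $0<\varepsilon<\varepsilon_0$.*

*(a) If $0<\lambda<\lambda_c-C$, then IRMv2 has a unique optimal predictor.*

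*(b) If $\lambda_c+C<\lambda<\infty$, then IRMv2 has no minimizer at any width. Moreover, there are training environments $e\ne i$ such that, for every $t>0$, the squared risk of every minimizing sequence tends to infinity in the environment with spurious mean $\mu_e+t(\mu_e-\mu_i)$.*

Rosenfeld et al. show that the objective can tolerate bad behavior on rare events. Above $\lambda_c$, the IRMv2 objective requires it. By comparison, the population ERM predictor takes values in $[-1,1]$, so its squared risk is at most $4$ in every environment.

## 5 A Worked Example: Colored MNIST

We use the two-bit abstraction of Colored MNIST (Kamath et al., 2021). The label is uniform on $\{\pm1\}$. Given the label, the digit $X_1$ and the color $X_2$ are independent signs. The digit equals $Y$ with probability $0.75$. The color equals $Y$ with probability $0.9$ and $0.8$ in the two training environments, and with probability $0.1$ at test time.

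We append an independent coordinate $U$, which may be thought of as background brightness. Its law is $\mathcal N(\theta,1)$ and $\mathcal N(-\theta,1)$ in the training environments, and $\mathcal N(0,1)$ at test time. For every $\theta$, the invariant predictor $X_1/2$ has zero IRMv2 penalty and test accuracy $75\%$. Let $\mathbf E_0$ denote expectation with independent uniform bits and $U\sim\mathcal N(0,1)$.

**Proposition 1.**

*(a) If $\theta>0$, then for every objective in Theorems 3(a) and 4 with finite infimum, the test accuracy of every minimizing sequence tends to $10\%$.*

*(b) Let $\xi\le\frac14$. Suppose either that $\theta=0$ and $f$ is $\xi$-optimal for $J_\lambda$, or that $\theta\ge0$ and $f$ is $\xi$-optimal among predictors with $|f|\le1$. Then*
$$
0.3\,\mathbf E_0(f-X_1/2)^2\le\xi+\frac{441}\lambda+26\,\theta .
$$

Thus IRMv2 solves the unperturbed problem as $\lambda\to\infty$. An arbitrarily small shift in an irrelevant coordinate makes it classify by color for every $\lambda$. In this example, bounding the outputs during training restores stability. By Lemma 1, bounding the condition number does not.

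## 6 Conclusion

Over unrestricted representations, the population IRMv2 problem has an exact solution. Under private tails, its limiting classifier is that of reweighted ERM, and no admissible normalization of the penalty escapes mixtures of the training environments. The obstruction comes from large outputs on rare events, which the Gram spectrum does not detect.

The results have limits. They do not cover nonlinear classifiers on top of the representation, a mandatory intercept, or penalties on the variance of risks. Theorem 2 gives no rate, and very rare events may require very large models. It remains open how quickly these effects appear under finite capacity, and how generally bounded outputs prevent them.

## A Mathematical Proofs

### A.1 Preliminary Results

We use two classical theorems.

*Lyapunov (1940).* Let $g_1,\dots,g_r$ be integrable functions on an atomless probability space, and let $t\in[0,1]$. There is an event $A$ with $\mathbf E[g_j1_A]=t\,\mathbf Eg_j$ for all $j$. In particular, there is a function $\sigma$ with values $\pm1$ such that $\mathbf E[\sigma g_j]=0$ for all $j$.

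*Sion (1958).* Let $z$ range over a compact convex set and $v$ over a convex set, both in topological vector spaces. If $F(z,v)$ is continuous and convex in $z$, and continuous and concave in $v$, then $\min_z\sup_vF=\sup_v\min_zF$.

**Lemma 3.**

1. *For $f,u\in L^2$, there is $h\in L^2$ with $c(h)=c(f)$ and $a(h)=a(f)+a(u)$.*
2. *The set $\mathcal C=\{(a(f),c(f)):f\in L^2\}$ is convex.*
3. *Assume private tails. Every vector in $(0,\infty)^n$ equals $a(u)$ for some $u\in L^2$. If $\langle\nu_eP_e(A)\rangle\ge0$ for all input events $A$, then $\nu_e\ge0$ for all $e$.*

*Proof.* For part 1, take $h=f+\sigma u$, where $\sigma$ is orthogonal to all $p_em_eu$ and all $p_efu$.

For part 2, apply part 1 to $tf+(1-t)g$ and $u=\sqrt{t(1-t)}\,(f-g)$. The resulting moments are $t(a(f),c(f))+(1-t)(a(g),c(g))$.

For part 3, the vectors $a(u)$ form a convex cone, because $a(\sqrt{u^2+u'^2})=a(u)+a(u')$. Taking $u=1_A/\sqrt{P_e(A)}$, with $A$ from Definition 1, shows that its closure contains every coordinate vector. A convex subset of $\mathbb R^n$ contains the interior of its closure, which proves the first claim. For the second, divide by $P_e(A)$ and let $\delta\to0$. ∎

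**Lemma 4.** *Let $\mathcal Z\subset\mathbb R^r$ be convex. Let $F(z,v)$ be affine in $z$, and continuous and concave in $v\in\mathbb R^n$. Suppose that $F(z_0,v)\to-\infty$ as $\|v\|\to\infty$, for some $z_0\in\mathcal Z$. If $F^\star=\inf_z\sup_vF$ is finite, then $F^\star=\max_v\inf_zF$.*

*Proof.* Consider the closed sets $\{v:F(z,v)\ge\alpha\}$, for $z\in\mathcal Z$ and $\alpha<F^\star$. Sion's theorem, applied on the convex hull of finitely many points $z$, shows that any finitely many of these sets intersect. Those with $z=z_0$ are compact. Hence some $v$ belongs to all of them, and $\inf_zF(z,v)\ge F^\star$. The reverse inequality holds for every $v$. ∎

### A.2 Proof of Results in Section 2

*Proof of Lemma 1.* Let $f=w^\top\varphi$. Then
$$
\min_uR_e(u^\top\varphi)\le\min_tR_e(tf)=R_e(f)-\frac{(a_e(f)-c_e(f))^2}{a_e(f)},
$$
which gives the inequality.

For the converse, put $\sigma_1=1$. For $j=2,\dots,d$, choose a sign function $\sigma_j$ orthogonal to $p_em_ef$ and to $p_ef^2\sigma_i$, for all $e$ and all $i<j$. Let $\varphi_j=\sigma_jf$. Then $\mathcal I_e(\varphi)=a_e(f)I_d$ and $\mathbf E_e[\varphi Y]=(c_e(f),0,\dots,0)^\top$. The classifier $w=(1,0,\dots,0)^\top$ gives equality. ∎

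### A.3 Proof of Results in Section 3

*Proof of Theorem 1.* The function $N^2/D$ is jointly convex and is nonincreasing in $D$. Since $N_v$ is affine in $v$ and $D_v$ is concave in $v$, the function $\Psi$ is convex.

Define
$$
\begin{aligned}
L(f,v)&=\big\langle(1+\lambda)R_e(f)-\lambda R_e(v_ef)\big\rangle\\
&=\mathbf EY^2+\langle\nu_ea_e(f)-2\tau_ec_e(f)\rangle\\
&=\mathbf EY^2+\mathbf E[D_vf^2-2N_vf].
\end{aligned}
$$
Completing the square in $v_e$ gives
$$
J_\lambda(f)-L(f,v)=\lambda\Big\langle\frac{(c_e(f)-v_ea_e(f))^2}{a_e(f)}\Big\rangle, \tag{5}
$$
so $J_\lambda(f)=\max_vL(f,v)$.

The function $L$ is affine in the moment vector, which ranges over the convex set $\mathcal C$. It is concave in $v$, and $L(1,v)\to-\infty$ as $\|v\|\to\infty$. Lemma 4 gives $J_\lambda^\star=\max_v\inf_fL(f,v)$.

Suppose that $D_v<0$ with positive probability, or that $D_v=0\ne N_v$ with positive probability. Then multiples of indicator functions show that $\inf_fL(f,v)=-\infty$. In all other cases, truncating the pointwise minimizer $N_v/D_v$ and using monotone convergence gives $\inf_fL(f,v)=\mathbf EY^2-\Psi(v)$. This proves the formula for $J_\lambda^\star$ and the attainment of the minimum.

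At a minimizer $v$, we have $L(f,v)=J_\lambda^\star+\mathbf E[D_v(f-f_\lambda)^2]$. Adding (5) gives (2). ∎

*Proof of Theorem 2.* We omit the index $k$ where possible. Write $w=w^\star(\varphi)$, $u_e=w_e^\star(\varphi)$ and $f=w^\top\varphi$. An invertible linear change of coordinates in $\mathbb R^d$ preserves the objective and the space $V_k^d$. We may therefore assume that
$$
S=ww^\top+\langle u_eu_e^\top\rangle
$$
is an orthogonal projection. It is nonzero, and the vectors $w$ and $u_e$ are bounded uniformly in $k$. It suffices to prove the theorem along subsequences on which these vectors converge.

**Step 1: the negative directions have bounded dimension.** Define
$$
\mathcal L(\psi)=\big\langle(1+\lambda)R_e(w^\top\psi)-\lambda R_e(u_e^\top\psi)\big\rangle .
$$
This is a quadratic functional with quadratic part $\mathbf E[\psi^\top H\psi]$, where
$$
H(x)=(1+\lambda)ww^\top-\lambda\langle p_e(x)u_eu_e^\top\rangle .
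$$
Put $g_e(\psi)=\mathbf E_e[\psi(u_e^\top\psi-Y)]$, so that $g_e(\varphi)=0$. For $\psi$ near $\varphi$,
$$
J_\lambda(\psi,w)-\mathcal L(\psi)=\lambda\big\langle g_e(\psi)^\top\mathcal I_e(\psi)^{-1}g_e(\psi)\big\rangle . \tag{6}
$$

The function $J_\lambda(\cdot,w)$ lies above $\psi\mapsto J_\lambda(\psi,w^\star(\psi))$ and touches it at $\varphi$. It is therefore also second-order stationary at $\varphi$.

Along a line $\varphi+t\psi$, the right side of (6) is $O(t^2)$. Hence $\mathcal L$ is stationary at $\varphi$ on $V_k^d$. The right side is $O(t^4)$ if every $g_e$ has zero derivative in the direction $\psi$, which imposes $nd$ linear conditions. Thus $\mathbf E[\psi^\top H\psi]\ge0$ on a subspace of $V_k^d$ of codimension at most $nd$.

**Step 2: the limit of $H$ is positive semidefinite.** The $p_e$ are bounded, so $H_k\to H_\infty$ uniformly. Suppose that $H_\infty$ is not almost surely positive semidefinite. Then some rational vector $b$ satisfies $b^\top H_\infty b<0$ on a set of positive probability.

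Split that set into $nd+1$ disjoint parts $B_j$ of positive probability. Choose $h_{jk}\in V_k$ with $h_{jk}\to1_{B_j}$ in $L^2$. The matrices $\big(\mathbf E[h_{ik}h_{jk}\,b^\top H_kb]\big)_{ij}$ converge to a negative definite diagonal matrix. For large $k$, this gives a negative definite subspace of $V_k^d$ of dimension $nd+1$, contradicting Step 1.

**Step 3: the classifiers are parallel.** Since $\mathbf EH_\infty\succeq0$, we have $S_\infty\preceq(2+1/\lambda)w_\infty w_\infty^\top$. The matrix $S_\infty$ is a limit of nonzero projections. It follows that $w_\infty\ne0$, and that $S_k$ has rank one for large $k$.

Thus $u_e=v_ew$ for some $v\in\mathbb R^n$, and $H=D_vww^\top$. By Step 2, $D_v\ge-\delta_k$ almost surely, for some $\delta_k\to0$ with $\delta_k\ge0$.

**Step 4: comparison with other predictors.** For $g\in V_k$, put $\psi=gw/\|w\|^2$. Stationarity of $\mathcal L$ gives
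$$
J_\lambda(g)\ge L(g,v)=\mathcal L(\psi)=J_\lambda(\varphi,w)+\mathbf E[D_v(g-f)^2]\ge J_\lambda(\varphi,w)-\delta_k\mathbf E(g-f)^2 .
$$
Also $\mathbf Ef^2\le\mathbf EY^2$, because $f$ is a pooled least-squares fit.

Now take any $g\in L^2$ with all $a_e(g)>0$, and approximate it by elements of $V_k$. Since $J_\lambda$ is continuous at $g$, we obtain $\limsup_kJ_\lambda(\varphi_k,w_k)\le J_\lambda(g)$.

The infimum over such $g$ is $J_\lambda^\star$. Indeed, $J_\lambda$ is a convex function of the moment vector, and any point of $\mathcal C$ can be mixed, with arbitrarily small weight, with the moments of the constant $1$. Lemma 1 supplies the matching lower bound. ∎

### A.4 Proof of Results in Section 4

*Proof of Lemma 2.* Consider finitely many Gaussians with identity covariance and distinct means. Suppose that one mean is a vertex of the convex hull of all the means. Choose a linear functional that is uniquely maximized at this vertex, and let $A_t$ be the event that it exceeds $t$. As $t\to\infty$, the probability of $A_t$ under each other Gaussian is negligible relative to its probability under this one. This proves case 2.

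For case 1, apply the same argument to the $2n$ means $\pm(\mu_c,\mu_e)$. Since $\mu_c\ne0$, the points $(\mu_c,\mu_e)$ span a face of their convex hull, and each is a vertex of that face. Events in $Z$ are events in $X$, because an injective Borel map has a Borel inverse on its image.

For case 3, fix $e$ and $\delta$. The condition in Definition 1 is then open in total variation. Intersecting over $e$ and rational $\delta$ gives a $G_\delta$ set. To prove density, choose disjoint sets $A_e$ of positive Lebesgue measure and arbitrarily small pooled probability. Remove from $A_e$ the mass of every environment other than $e$, give $P_e$ a small positive mass there, and renormalize. ∎

*Proof of Theorem 3(a).* Let $\hat y=\operatorname{sign}f$. Reversing the prediction on an event $B$ lowers the error in environment $e$ by $-\mathbf E_e[1_B\hat yY]$. Hence, for $Q=\sum_eq_eP_e$,
$$
\operatorname{exc}_Q(f)=\sup_{0\le b\le1}\ \sum_eq_e\mathbf E_e[-b(X)\hat yY].
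$$
Let $\gamma^\star$ be the minimum of this quantity over $q$. There is nothing to prove if $\gamma^\star=0$, so fix $0<\gamma<\gamma^\star$. By Sion's theorem, there is a single $b$ with $\mathbf E_e[-b\hat yY]>\gamma$ for every $e$.

Put $h=f-\gamma b\hat y$. Then
$$
t_e:=c_e(h)-c_e(f)>\gamma^2,\qquad a_e(h)-a_e(f)=\mathbf E_e\big[\gamma^2b^2-2\gamma b|f|\big]\le\gamma^2 .
$$
Every coordinate of $a(f)+t-a(h)$ is therefore positive. By parts 1 and 3 of Lemma 3, some predictor $h'$ has moments exactly $(a(f)+t,\,c(f)+t)$.

By admissibility, its penalty is at most that of $f$. Its risks are $R_e(h')=R_e(f)-t_e$. Thus $J(f)-\inf J\ge\langle t_e\rangle>\gamma^2$. Letting $\gamma\uparrow\gamma^\star$ proves (4). ∎

*Proof of Theorem 3(b).* Write $D$ and $N$ for $D_v$ and $N_v$ at the minimizer. Since $D\ge0$, Lemma 3 gives $\nu_e\ge0$. Also
$$
2\tau_e-1-\nu_e=\lambda(1-v_e)^2\ge0 .
$$
Hence $\tau_e\ge\frac12$ and $\langle\tau_e\rangle\ge\frac12(1+\langle\nu_e\rangle)\ge\sqrt{\langle\nu_e\rangle}$.

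The Bayes classifier of $Q_\lambda$ is $\operatorname{sign}N$. On the event $W=\{\hat yN<0\}$, we have $D>0$ and $D(f-f_\lambda)^2\ge N^2/D$. The Cauchy–Schwarz inequality, the identity $\mathbf ED=\langle\nu_e\rangle$, and (2) now give
$$
\operatorname{exc}_{Q_\lambda}(f)=\frac{\mathbf E[|N|1_W]}{\langle\tau_e\rangle}\le\frac{\sqrt{\mathbf ED}}{\langle\tau_e\rangle}\sqrt{\mathbf E\Big[\frac{N^2}D1_W\Big]}\le\sqrt{J_\lambda(f)-J_\lambda^\star}.
$$
∎

*Proof of Theorem 3(c).* Suppose that Definition 1 fails for $e=1$. Then
$$
\delta=\operatorname{ess\,inf}\ \frac{\sum_{i\ne1}p_i}{p_1}>0 .
$$
The function $D_0=\frac1n\big(\sum_{i\ne1}p_i-\delta p_1\big)$ is nonnegative and has essential infimum zero. Put $\alpha=1$ if $D_0=0$ almost surely, and $\alpha=\frac12$ otherwise. In this proof, define
$$
\nu=t(-\delta,1,\dots,1)+\alpha(1,\dots,1),\qquad\tau_e=\frac{1+\nu_e}2,\qquad D=\langle\nu_ep_e\rangle=tD_0+\alpha .
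$$
For large $t$, we have $\tau_1<0<\tau_i$ for all $i\ne1$. Moreover, either $D=1$ almost surely, or $D-1$ takes both signs with positive probability. In both cases, there is a positive function $f$ with at most two values such that $\mathbf E[(D-1)f^2]=0$.

Put $d_e=\frac12\mathbf E_e[(D-1)f^2]$, so that $\langle d_e\rangle=0$. Choose:

- an event $B$ of positive probability on which all $p_e$ are bounded away from zero;
- a sign function $\sigma$ with $\mathbf E[\sigma f1_B]=0$;
- numbers $\beta_e>0$ with $\langle\tau_e\beta_e\rangle=0$.

Define the bounded functions
$$
m_e=f+\frac{(D-1)f}{2\tau_e}-\frac{d_e1_B}{\tau_ep_e\,\mathbf E[f1_B]}+\frac{M\beta_e\sigma1_B}{p_e}.
$$
Direct substitution gives
$$
\mathbf E_e[f(m_e-f)]=0,\qquad\langle\tau_ep_em_e\rangle=Df . \tag{7}
$$
For large $M$, every $m_e$ is negative on $B\cap\{\sigma=-1\}$, which has positive probability. Multiply $f$ and all $m_e$ by a common small positive constant, so that $|m_e|\le1$. This preserves (7). Use the $m_e$ as the conditional means of labels in $\{\pm1\}$.

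By (7), $f$ satisfies the exact constraint. Any $h$ that satisfies it has
$$
\langle R_e(h)\rangle=1+\langle\nu_ea_e(h)-2\tau_ec_e(h)\rangle=1-\mathbf E[Df^2]+\mathbf E[D(h-f)^2].
$$
Since $D\ge\frac12$, the unique solution is $f$. It predicts $+1$ everywhere, whereas every mixture has negative conditional mean on $B\cap\{\sigma=-1\}$. ∎

*Proof of Theorem 4.* Let $\Lambda(z)=\log\sum_je^{z_j}$. The entropy of the softmax vector $\pi=\nabla\Lambda(z)$ is $\mathsf H(z)=\Lambda(z)-z^\top\nabla\Lambda(z)$. The derivative appearing in the penalty is therefore
$$
g_e(f)=R_e^{\rm ce}(f)-\mathbf E_e\mathsf H(f).
$$

**Step 1: duality.** The set of vectors $(R_e^{\rm ce}(f),g_e(f))_e$ is convex. To see this, apply Lyapunov's theorem to predictors of the form $f1_A+f'1_{A^c}$. Now write $\lambda g^2=\max_\kappa\{\kappa g-\kappa^2/(4\lambda)\}$ and apply Lemma 4. We obtain $\kappa\in\mathbb R^n$ such that, with $\tau_e=1+\kappa_e$ and
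$$
L(f)=\langle R^{\rm ce}_e(f)+\kappa_eg_e(f)\rangle=\big\langle\tau_eR_e^{\rm ce}(f)+(1-\tau_e)\mathbf E_e\mathsf H(f)\big\rangle,
$$
we have $\inf J_\lambda^{\rm ce}=\inf L-\langle\kappa_e^2\rangle/(4\lambda)$. Consequently,
$$
J^{\rm ce}_\lambda(f)-\inf J^{\rm ce}_\lambda\ge L(f)-\inf L,\qquad\inf L\ge R_0 . \tag{8}
$$

**Step 2: the weights are nonnegative and not all small.** Let $\mathbf e_j$ be a coordinate vector, and take $f=M\mathbf e_j1_A$. As $M\to\infty$, we have $R^{\rm ce}_e(f)/M\to P_e(A,Y\ne j)$, while $\mathsf H$ stays bounded. Since $L$ is bounded below, $\langle\tau_eP_e(A,Y\ne j)\rangle\ge0$. Summing over $j$ and using Lemma 3 gives $\tau_e\ge0$.

Put $T=\langle\tau_e\rangle$. Choose $M>0$, depending only on $K$ and $R_0$, such that $\mathsf H(M\mathbf e_1)\le R_0/2$. Then
$$
R_0\le L(M\mathbf e_1)\le T(M+\log K)+R_0/2 .
$$
Hence $T$ has a positive lower bound that depends only on $K$ and $R_0$. Set $Q_\lambda=\langle\tau_eP_e\rangle/T$.

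**Step 3: a pointwise improvement.** Put $D=\langle\tau_ep_e\rangle$ and $N_j=\langle\tau_ep_eP_e(Y=j\mid X)\rangle$. Then
$$
L(f)=\mathbf E[S_X(f)-N^\top f],\qquad S_x=D(x)\Lambda+(1-D(x))\mathsf H .
$$
The function $S_x$ is invariant under permutations of the coordinates.

We have $\partial_j\mathsf H=-\pi_j(\log\pi_j+\mathsf H)$ and $\partial_i\pi_j=\pi_j(1_{i=j}-\pi_i)$. The second derivatives of $\Lambda$ and $\mathsf H$ are thus polynomials in the bounded quantities $\pi_j$ and $\pi_j\log\pi_j$. So the second derivative of $S_x$ along any direction $\mathbf e_i-\mathbf e_j$ has modulus at most $B(x)=C_K(1+D(x))$.

At a given $x$, let $j$ be the predicted class and let $i$ maximize $N_i$. Put $\Delta=N_i-N_j$, and suppose that $\Delta>0$. Write $(f_i,f_j)=(z+u_0,\,z-u_0)$, where $u_0\le0$. Along the line $(z+u,\,z-u)$, the function $S_x$ is even in $u$, so its derivative has modulus at most $B|u|$.

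Replace $u_0$ by $\max(|u_0|,\Delta/B)$. This raises $S_x$ by at most $\Delta^2/(2B)$, and raises $N^\top f$ by at least $\Delta^2/B$. The new predictor is integrable, because $\Delta\le D$. Therefore $L(f)-\inf L\ge\mathbf E[\Delta^2/(2B)]$. By the Cauchy–Schwarz inequality,
$$
\operatorname{exc}_{Q_\lambda}(f)=\frac{\mathbf E\Delta}T\le\frac{\sqrt{2C_K(1+T)}}T\sqrt{L(f)-\inf L}.
$$
Step 2 and (8) complete the proof. ∎

*Proof of Theorem 5.* Lemma 3 gives $\nu_e\ge0$, that is, $|v_e|\le\bar v$. Since $J_\lambda^\star<\mathbf EY^2$, we have $0<\Psi(v)<\infty$. Hence $\nu\ne0$ and $f_\lambda\ne0$. Mutual absolute continuity then gives $D_v>0$ almost surely and $a_e(f_\lambda)>0$ for all $e$.

By (2), $f_k\to f_\lambda$ in probability. The risks are bounded, so the sequence is bounded in $L^2$. Thus $f_\lambda\in L^2$, and $f_k\to f_\lambda$ weakly. It follows that
$$
c_e(f_k)\to c_e(f_\lambda),\qquad a_e(f_k)=a_e(f_\lambda)+a_e(f_k-f_\lambda)+o(1).
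$$
The two terms in (2) give, for each $e$,
$$
\nu_e\,a_e(f_k-f_\lambda)\to0,\qquad c_e(f_k)-v_ea_e(f_k)\to0 .
$$

If $\nu_e>0$, then $a_e(f_k-f_\lambda)\to0$ and $|c_e(f_\lambda)|=|v_e|a_e(f_\lambda)<\bar va_e(f_\lambda)$. If $\nu_e=0$, then $|v_e|=\bar v$ and $a_e(f_k)\to|c_e(f_\lambda)|/\bar v$. In both cases, $a_e(f_k-f_\lambda)\to s_e$.

If $s=0$, the convergence holds in $L^2$, and continuity shows that $f_\lambda$ is a minimizer. It is unique by (2). Conversely, a minimizer gives a constant minimizing sequence, which forces $s=0$.

Finally, suppose that $\mathbf E|f_k|^r$ is bounded along a subsequence, for some $r>2$. Uniform integrability gives convergence in $L^2$ along that subsequence, so again $s=0$. ∎

*Proof of Theorem 6.* The environments have private tails by Lemma 2. The predictor $\mathbf E[Y\mid Z_c]$ has zero penalty and risk below $1$, so Theorem 5 applies. We work in the latent coordinates. Write $a_e=a_e(f_\lambda)$ and $c_e=c_e(f_\lambda)$, and define
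$$
\Gamma=\frac{\max_e c_e/a_e}{\langle c_e\rangle/\langle a_e\rangle}.
$$
This ratio is unchanged when $f_\lambda$ is multiplied by a positive constant.

**Step 1: an expansion that is uniform in $\lambda$.** Let $\ell_\theta(z)=\mu_c^\top z_c+\theta^\top z_s$. By Theorem 3(b), and since $\nu\neq0$, the function $f_\lambda$ is a positive multiple of
$$
h_\varepsilon(z)=\frac{\sum_eq_e\exp(-\|\mu_e\|^2/2)\sinh\ell_{\mu_e}(z)}{\sum_eq'_e\exp(-\|\mu_e\|^2/2)\cosh\ell_{\mu_e}(z)},
$$
for some probability vectors $q$ and $q'$. We estimate this expression for fixed $q$ and $q'$, with constants that do not depend on them.

For $|\varepsilon|\le1$, the denominator is bounded below by a positive constant. Hence $h_\varepsilon$ and its first two derivatives in $\varepsilon$ are bounded by $C\exp(C\|z\|)$. Also $h_0=\tanh\ell_\mu$.

Let $\mathbf E_\theta$ denote expectation in the environment with spurious mean $\theta$, and put
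$$
\Omega(\theta,\varepsilon)=\frac{\mathbf E_\theta[h_\varepsilon Y]}{\mathbf E_\theta h_\varepsilon^2}.
$$
By dominated convergence, $\Omega$ has uniformly bounded first and second derivatives near $(\mu,0)$. Since $\mathbf E_\theta[Y\mid Z]=\tanh\ell_\theta$,
$$
\Omega(\theta,0)-1=\frac{\mathbf E_\theta[h_0(\tanh\ell_\theta-\tanh\ell_\mu)]}{\mathbf E_\theta h_0^2}.
$$
Thus $\Omega(\mu,0)=1$, and
$$
\nabla_\theta\Omega(\mu,0)=\frac{\mathbf E_\mu[Z_s\tanh\ell_\mu\operatorname{sech}^2\ell_\mu]}{\mathbf E_\mu\tanh^2\ell_\mu}=\chi\mu .
$$
The last equality uses $\mathbf E_\mu[Z_s\mid\ell_\mu]=\mu\ell_\mu/r_0$ and $Y\ell_\mu\sim\mathcal N(r_0,r_0)$.

Taylor's theorem now gives
$$
\frac{c_e(h_\varepsilon)}{a_e(h_\varepsilon)}=1+\varepsilon\,\partial_\varepsilon\Omega(\mu,0)+\varepsilon\chi\mu^\top\delta_e+O(\varepsilon^2).
$$
In particular, all $c_e$ are positive for small $\varepsilon$. The ratio $\langle c_e(h_\varepsilon)\rangle/\langle a_e(h_\varepsilon)\rangle$ is an average of these quantities, with weights $1/n+O(\varepsilon)$. Since $\langle\delta_e\rangle=0$, we conclude that
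$$
\Gamma=1+\varepsilon\chi\max_e\mu^\top\delta_e+O(\varepsilon^2),\qquad\frac1{\Gamma^2-1}=\lambda_c+O(1). \tag{9}
$$

**Step 2: the threshold.** For $t\ne0$,
$$
J_\lambda(tf)=\mathbf EY^2+(1+\lambda)\langle t^2a_e(f)-2tc_e(f)\rangle+\lambda\langle c_e(f)^2/a_e(f)\rangle .
$$
Along a minimizing sequence, the gain from optimizing $t$ must tend to zero. Hence $\langle a_e(f_k)-c_e(f_k)\rangle\to0$. By Theorem 5, this means
$$
\langle c_e\rangle=\big\langle\max(a_e,\,c_e/\bar v)\big\rangle . \tag{10}
$$
Put $\omega^\star=\max_ec_e/a_e$.

- If $s=0$, then $\omega^\star\le\bar v$, and (10) gives $\langle c_e\rangle=\langle a_e\rangle$. Hence $\Gamma\le\bar v$.
- If $s\ne0$, then $\omega^\star>\bar v$, and (10) gives $\langle c_e\rangle\le\langle a_e\rangle\,\omega^\star/\bar v$. Hence $\Gamma\ge\bar v$.

Recall that $\bar v^2-1=1/\lambda$. By (9), $s=0$ implies $\lambda\le\lambda_c+C$, and $s\ne0$ implies $\lambda\ge\lambda_c-C$. The claims about minimizers follow from Theorem 5 and Lemma 1.

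**Step 3: divergence of the test risk.** In case (b), choose $e$ with $s_e>0$ and $i$ with $\nu_i>0$. Put $u_k=f_k-f_\lambda$. Then $\mathbf E_eu_k^2\to s_e$ and $\mathbf E_iu_k^2\to0$.

Let $\theta=\mu_e+t(\mu_e-\mu_i)$, so that $\mu_e=(\theta+t\mu_i)/(1+t)$. The joint density of $(Z,Y)$ depends on the spurious mean $\vartheta$ only through the factor $\exp(y\vartheta^\top z_s-\|\vartheta\|^2/2)$. Hölder's inequality therefore gives a finite constant $C_t$ such that
$$
\mathbf E_eu_k^2\le C_t\,(\mathbf E_\theta u_k^2)^{1/(1+t)}\,(\mathbf E_iu_k^2)^{t/(1+t)} .
$$
It follows that $\mathbf E_\theta u_k^2\to\infty$. The bound on $h_\varepsilon$ in Step 1 shows that $\mathbf E_\theta f_\lambda^2<\infty$. Hence $\mathbf E_\theta(f_k-Y)^2\to\infty$. ∎

### A.5 Proof of Results in Section 5

*Proof of Proposition 1(a).* The environments have private tails by case 2 of Lemma 2. In both of them, $X_2m_e(X)\ge\frac17$. The smallest value occurs in the second environment when $X_1\ne X_2$. The conditional mean of any mixture is a pointwise convex combination of the $m_e$, so it satisfies the same bound. Thus
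$$
\min_eP_e(\hat y\ne X_2)\le Q(\hat y\ne X_2)\le7\operatorname{exc}_Q(f)
$$
for every mixture $Q$, where $\hat y$ is the predicted label.

By Theorem 3 or 4, the left side tends to zero along a minimizing sequence. The test law is absolutely continuous with respect to each training law, so the test probability of $\hat y\ne X_2$ also tends to zero. The test accuracy of $X_2$ is $10\%$. ∎

*Proof of Proposition 1(b).* First let $\theta=0$, and put $(b_1,b_2)=(0.8,0.6)$. Relative to the law defining $\mathbf E_0$, the input density of environment $e$ is $1+b_ex_1x_2/2$. The product of this density with $m_e$ is $x_1/2+b_ex_2$.

Take $\kappa=(-21,21)$, $\nu_e=1+\kappa_e$ and $\tau_e=1+\kappa_e/2$. Then
$$
\Big\langle\nu_e\Big(1+\frac{b_ex_1x_2}2\Big)\Big\rangle=1-0.7x_1x_2,\qquad
\Big\langle\tau_e\Big(\frac{x_1}2+b_ex_2\Big)\Big\rangle=(1-0.7x_1x_2)\,\frac{x_1}2 .
$$
Completing the square gives
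$$
\big\langle R_e(f)+\kappa_e(a_e(f)-c_e(f))\big\rangle=\tfrac34+\mathbf E_0\big[(1-0.7X_1X_2)(f-X_1/2)^2\big]. \tag{11}
$$

Now let $\theta\ge0$ and $|f|\le1$. The integrand on the left of (11) has oscillation at most $4+21\cdot\frac94<52$. Each environment is within total variation distance $\theta/2$ of its version at $\theta=0$. So (11) still holds, up to an error of at most $26\theta$.

In both cases of the proposition, $J_\lambda(f)\le J_\lambda(X_1/2)+\xi=\frac34+\xi\le1$. This implies $\langle a_e(f)\rangle\le4$. Moreover,
$$
\kappa_e(a_e-c_e)\le\lambda\frac{(a_e-c_e)^2}{a_e}+\frac{\kappa_e^2a_e}{4\lambda}.
$$
The left side of (11) is therefore at most $\frac34+\xi+441/\lambda$. Since $1-0.7X_1X_2\ge0.3$, the claim follows. ∎
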